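\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,xspace,algorithm,algpseudocode}
\algnewcommand\Input{\item[\textbf{Input:}]}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\privthr}{\textsf{PrivTHR}\xspace}
\newcommand{\privtop}{\textsf{PrivTOP}\xspace}
\newcommand{\privls}{\textsf{PrivLS}\xspace}
\newcommand{\privavg}{\textsf{PrivAVG}\xspace}
\newcommand{\Lap}{\mathrm{Lap}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\epsilon}

\title{Sharp Utility Bounds for WaveCluster with Differential Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
WaveCluster builds clusters from the grids whose wavelet transformed values lie in the top $1-p$ fraction of the positive values. Chen, Yu and Chirkova showed how to identify these grids under $\eps$-differential privacy, up to an error in rank and an error in value. Their rank error grows with the square root of the number of empty grids. We determine both optimal errors for the Haar transform, including the leading constants. Suppose that $m$ of the $N$ grids are nonempty and the failure probability is $\omega$. We give one algorithm with rank error $\frac{1-p}{\eps}\ln\frac1\omega$ and value error $\frac1\eps\ln\frac{\sqrt{mN}}{\omega}$ records, and we prove that neither can be improved. The upper and lower bounds differ by an additive $O(1/\eps)$ in rank and $O(1/\eps+(\ln\ln\frac{5N}{\omega})^2)$ in value. In particular, the privacy budget need not be divided between the two errors. We also find both leading constants for every two-dimensional separable wavelet with a finite filter, and attain them simultaneously when the filter is nonnegative.
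\end{abstract}

\section{Introduction}

Grid-based clustering can discover clusters of any shape, since it looks only for connected dense regions. WaveCluster~\cite{wavecluster} does this by counting the records in each cell of a partition and applying a wavelet transform to the counts. Among the resulting $N$ values, let $L$ be the list of positive ones and $Z$ the rest. Given a density threshold $p$, the grids holding the top $k\approx(1-p)|L|$ values are declared significant, and their connected components are the clusters. Both the rank $k$ and the value at that rank depend on the data, so a private algorithm must protect them along with the counts.

Chen, Yu and Chirkova~\cite{cyc} initiated the study of this problem under differential privacy. Their guarantees have the following form. Every value of $L$ that exceeds the $(k-r)$th largest by more than $\gamma$ is output, and no value of $L$ that is more than $\gamma$ below the $(k+r)$th largest is output. We call $r$ the \emph{rank error} and $\gamma$ the \emph{value error}. Their main technique, \privthr, divides the budget as $\eps=\eps_1+\eps_2$. Its guarantee~\cite[Theorem 5]{cyc} is the first row of Table~\ref{tab:results}. The term $\theta$ there is the number of positive values that the noise makes non-positive, and it can be a constant fraction of $|L|$.

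\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.7}
\begin{tabular}{lll}
\hline
 & Rank error $r$ & Value error $\gamma$\\
\hline
\privthr~\cite{cyc} & $q\Big(\sqrt{\frac{|Z|}{2}\ln\frac1\omega}+\theta+\frac{2}{\eps_2}\ln\frac1\omega\Big)$ & $\frac{8}{\eps_1}\ln\frac{4N}{\omega}$\\
\privtop (Thm.~\ref{thm:top}) & $\lceil\frac q\eps\ln\frac2\omega\rceil$ & $\frac1\eps\ln\frac{2N}{\omega}+\frac12$\\
\privls (Thm.~\ref{thm:ls}) & $\lceil\frac q\eps\ln\frac6\omega\rceil$ & $\frac1{2\eps}\ln\frac{5\sqrt{|L|N}}{\omega}+O(\ln^2\frac\Lambda\eps)$\\
Lower bound (Thm.~\ref{thm:lower}) & $\frac q\eps\ln\frac1{2\omega}-2$ & $\frac1{2\eps}\ln\frac{c\sqrt{|L|N}}{\omega}-\frac34$\\
\hline
\end{tabular}
\caption{Errors for the two-dimensional Haar transform at level 1, where a record adds $\frac12$ to one value. Here $q=1-p$, $\Lambda=\ln(5N/\omega)$ and $\eps\le1$. The constant $c$ and the hidden constant depend only on $p$. The first row holds with probability $(1-\omega)^3$ and concerns nonempty grids only. The other rows refer to probability $1-\omega$ and concern all grids.}
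\label{tab:results}
\end{table}

A natural first step is to add noise to $|L|$ directly and then select the largest noisy values. This removes $|Z|$ and $\theta$ from the rank error, but two losses remain. First, the budget is still divided, so one error is reduced only at the expense of the other. Second, the threshold is read from values that are already noisy, so the value error pays for the noise twice.

We propose three techniques to remove these losses. They view a count $x$ as a stack of layers $1,\dots,x$, so that a record changes exactly one layer. The first technique, \privtop, spends the whole budget on the bottom layer to estimate $k$, and the whole budget again on the other layers to estimate the values. Our main technique, \privls, also locates the threshold by a binary search that uses up only a few layers. It then compares the remaining layers with a deliberately shifted threshold. The third technique, \privavg, accepts any wavelet transform with a finite filter.

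We complement these techniques with lower bounds for all $\eps$-differentially private algorithms. The rank bound holds however large the value error is. The value bound holds even when the rank error is a small constant fraction of $|L|$. \privls meets both at once, up to the additive terms in Table~\ref{tab:results}. If only nonempty grids are constrained, as in~\cite{cyc}, our upper and lower bounds both hold with $|L|$ in place of $\sqrt{|L|N}$. We also show that the $\sqrt{|Z|}$ term is inherent in \privthr, so no better analysis of that technique could remove it.

\section{Related Work}

The closest work is~\cite{cyc}, and we know of no later improvement of its guarantees. It analyzes two techniques besides \privthr. The rank interval of \textsf{PrivQT} is displaced by about $(1-p)|Z|/2$. The interval proved for \textsf{PrivTHR}$_{EM}$ has length at least $|L|-3$.

Later work has treated thresholds that are public. Qiu and Yi~\cite{qiuyi} gave a private DBSCAN algorithm whose additive error is optimal up to a constant factor in fixed dimension. For histograms, the Laplace mechanism~\cite{dmns} has maximum error $\frac1\eps\ln\frac N\omega$, and packing arguments show that this order is necessary~\cite{ht,bv}. Lebeda and Wu~\cite{lw} classified all nodes of an $N$-node tree against a public threshold with error $\frac2\eps\ln\frac N\omega$. Bhaskar et al.~\cite{blst} and Steinke and Ullman~\cite{su} studied top-$k$ selection when $k$ is public and a record may affect many counts. Standard histogram methods thus give the order of the value error. Our contribution is to find the leading constants and to attain both together when the rank and the threshold are private.

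Several of our tools come from earlier work. Hay et al.~\cite{hay} observed that sorted counts have sensitivity one. The sizes of our layers are the cumulative prevalences that Suresh~\cite{suresh} and Manurangsi~\cite{manurangsi} used for anonymized histograms, where low and high counts are also treated separately. Noisy binary search is a standard method for private quantiles~\cite{hly}. Charging a pair of neighbors only for the queries that separate them is in the spirit of individual privacy accounting~\cite{fz}. Shifting a threshold according to sparsity is familiar from non-private variable selection~\cite{bnst}. Our lower bounds combine packing with an argument that passes through an intermediate dataset. Chaturvedi et al.~\cite{chu} use an argument of the latter kind for sequential tests against a public threshold.

\section{Preliminaries}

This section collects the facts about differential privacy that we need, describes WaveCluster, and states the problem.

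\subsection{Differential Privacy}

Two datasets are \emph{neighbors} if one is obtained by adding a record to the other. The noise in~\cite{cyc} is calibrated to this relation.

\begin{definition}[\cite{dmns}]
An algorithm $\mathcal A$ is $\eps$-differentially private if $\Pr[\mathcal A(D)\in O]\le e^\eps\Pr[\mathcal A(D')\in O]$ for all neighbors $D,D'$ and all events $O$.
\end{definition}

For datasets that are $j$ neighboring steps apart, the same inequality holds with $e^{j\eps}$ (group privacy). A variable $X\sim\Lap(1/\eps)$ has density $\frac\eps2e^{-\eps|x|}$. For all real $y$ and all $|\lambda|<\eps$,
\begin{equation}\label{eq:lap}
\Pr[|X|\ge y]\le e^{-\eps y},\quad \Pr[X\ge y]\le\tfrac12e^{-\eps y},\quad
\E e^{\lambda|X|}=\frac1{1-\lambda/\eps},\quad \E e^{\lambda X}=\frac1{1-\lambda^2/\eps^2}.
\end{equation}

\begin{lemma}\label{lem:account}
Suppose an algorithm reads $D$ only through a fixed number of answers $f_i(D)+\Lap(1/e_i)$, where the noises are independent, the $e_i$ are fixed, and each $f_i$ is determined by the earlier answers. Suppose the \emph{loss} $\sum_ie_i|f_i(D)-f_i(D')|$ is at most $\eps$ for all neighbors $D,D'$ and every sequence of answers. Then the algorithm is $\eps$-differentially private.
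\end{lemma}
\begin{proof}
A sequence of answers $(a_i)$ determines all the $f_i$. Its density is $\prod_i\frac{e_i}{2}\exp(-e_i|a_i-f_i(D)|)$. By the triangle inequality, this changes by a factor of at most $e^\eps$ when $D'$ replaces $D$.
\end{proof}

We write $y_{(i)}$ for the $i$th largest entry of a vector $y$. We use the standard fact that sorting two vectors increases neither their $\ell_1$ distance nor their $\ell_\infty$ distance.

\subsection{WaveCluster}

\textbf{Quantization.} The space is divided into \emph{cells}, and $M_u$ is the number of records in cell $u$.

\textbf{Wavelet Transform.} The average subband is $W_v=\sum_jw_jM_{dv+j}$. Here $d=2^{\text{level}}$ divides each side length, indices are cyclic, and $w$ is a fixed finite filter that fits in the domain and has a positive entry. We call the $N$ indices $v$ \emph{grids} and write $W=AM$. We use the following constants of the filter.
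\begin{itemize}
\item $\nu$ and $\kappa$ are the largest numbers of nonzero entries in a row and in a column of $A$.
\item $h$ is the largest absolute value of an entry, and $h_+$ is the largest entry.
\item $s$ is the largest number of nonzero entries of one sign in a column, and $s_+$ is the largest number of positive entries in a column.
\end{itemize}
For the Haar transform in any dimension and at any level, $W=hx$, where $x_v$ counts the records in the block of cells under $v$. In that case $\kappa=s=1$.

Clearly $h=h_+$ and $s=s_+$ for nonnegative filters. The same holds for every two-dimensional separable filter, by which we mean the product of a one-dimensional filter with itself. For $h$ this is immediate. For $s$, note that a column is the product of two one-dimensional columns, say with $a,a'$ positive and $b,b'$ negative entries. It has $ab'+a'b\le\max\{a^2+b^2,a'^2+b'^2\}\le s_+$ negative entries.

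\textbf{Significant Grid Identification.} Let $m=|L|$ be the number of positive entries of $W$, and list them as $L_1\ge\dots\ge L_m$. Fix $0<p<1$, and put $q=1-p$ and $k=\lceil qm\rceil$. The top $k$ grids are significant. We set $L_j=+\infty$ for $j<1$ and $L_j=-\infty$ for $j>m$. Adding a record raises at most $s$ values and lowers at most $s$, so it changes $m$ by at most $s$.

\textbf{Cluster Identification.} The clusters are the connected components of the significant grids.

\begin{definition}
A set $S$ of grids is \emph{$(r,\gamma)$-accurate} if
(1) it contains every $v$ with $W_v>L_{k-r}+\gamma$, and
(2) it contains no $v$ with $W_v<L_{k+r}-\gamma$.
It is \emph{weakly $(r,\gamma)$-accurate} if these conditions hold for the grids with $W_v>0$.
\end{definition}

Weak accuracy is the notion of~\cite{cyc}. To treat both notions together, we put $N^*=N$ for accuracy and $N^*=m$ for weak accuracy. Accuracy also controls the clusters. Each component of $\{v:W_v>L_{k-r}+\gamma\}$ lies inside a component of $S$, and each component of $S$ lies inside a component of $\{v:W_v\ge L_{k+r}-\gamma\}$.

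\textbf{Problem Statement.} Given the WaveCluster parameters, $\eps>0$ and $0<\omega<1$, find an $\eps$-differentially private algorithm whose output is $(r,\gamma)$-accurate with probability at least $1-\omega$ on every dataset, with $r$ and $\gamma$ as small as possible.

\section{Approaches}

We now describe the three techniques. Each returns a set $S$ of grids, whose connected components are the private clusters. Each begins with the procedure $\textsc{NoisyRank}(\eps_1)$, which returns
\[
\tilde k=q\big(m+\Lap(s/\eps_1)\big)\qquad\text{and}\qquad k'=\min\{N,\max\{1,\lceil\tilde k\rceil\}\}.
\]
If $m\ge1$, then $1\le k\le N$, and therefore
\begin{equation}\label{eq:rank}
|\tilde k-qm|\le\rho\quad\Longrightarrow\quad|k'-k|\le\lceil\rho\rceil .
\end{equation}

\subsection{Private Top Grids without Budget Splitting (\privtop)}

Under the Haar transform, only the first record of a grid affects $m$. We therefore replace $x_v$ by $z_v=\max\{x_v,1\}$, which ignores exactly that record. Algorithm~\ref{alg:top} perturbs $m$ and $z$, each with the full budget.

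\begin{algorithm}[h]
\caption{\privtop}\label{alg:top}
\begin{algorithmic}[1]
\Input Haar block counts $x$, density threshold $p$, budget $\eps$
\State $(\tilde k,k')=\textsc{NoisyRank}(\eps)$
\State $y_v=z_v+\Lap(1/\eps)$ for every grid $v$
\State \Return the $k'$ grids with the largest $y_v$
\end{algorithmic}
\end{algorithm}

\textbf{Discussion.} The threshold $y_{(k')}$ can be off by about $\frac1\eps\ln N$ when many counts are close to it. A grid that is compared with this threshold carries as much noise again. The next technique avoids the first of these two errors.

\subsection{Private Threshold by Layered Search (\privls)}

For an integer $j$, let $\varphi_j=|\{v:z_v\ge j\}|$ be the size of \emph{layer} $j$. These sizes are non-increasing in $j$, and the threshold is the place where they pass $k$. Algorithm~\ref{alg:ls} assumes $\eps\le1$ and uses the parameters
\begin{gather*}
\Lambda=\ln\frac{5N}\omega,\qquad \eps_0=\frac{\eps^2}{\Lambda+\eps},\qquad \eps'=\eps-\eps_0,\\
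\Delta=\frac{\ln(3/\omega)}{\eps_0},\qquad T=\lceil\log_2(2\Delta+2)\rceil,\qquad \ell=\Big\lceil\frac4q\log_2(2T)\Big\rceil .
\end{gather*}
Note that $1/\eps'=1/\eps+1/\Lambda$ and $\eps'\ge\eps/2$.

\privls first spends the small budget $\eps_0$ to place the threshold in a window of length $2\Delta$ (Line 2). It covers the window with bands of $\ell$ layers and runs a binary search, which probes exactly $T$ distinct bands (Lines 3--8). The probed layers are then deleted from every count (Line 10). Finally, the reduced counts are perturbed and compared with the threshold (Line 11). The shift $\sigma$ reflects the fact that up to $N$ grids may be wrongly included, while only about $k'$ may be wrongly omitted. When only weak accuracy is required, we set $\sigma=0$ instead, here and in Algorithm~\ref{alg:avg}.

\begin{algorithm}[h]
\caption{\privls}\label{alg:ls}
\begin{algorithmic}[1]
\Input Haar block counts $x$, density threshold $p$, budget $\eps$, failure probability $\omega$
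\State $(\tilde k,k')=\textsc{NoisyRank}(\eps)$
\State $t_0=z_{(k')}+\Lap(1/\eps_0)$; \ $a=\lfloor t_0-\Delta\rfloor$
\State $lo=0$; \ $hi=2^T$; \ $J=\emptyset$
\While{$hi-lo>1$}
\State $i=(lo+hi)/2$; \ $B_i=\{a+(i-1)\ell+1,\dots,a+i\ell\}$
\State $J=J\cup B_i$
\State \textbf{if} $\sum_{j\in B_i}\varphi_j+\Lap(1/\eps')\ge\ell\tilde k$ \textbf{then} $lo=i$ \textbf{else} $hi=i$
\EndWhile
\State $t=a+lo\cdot\ell$; \ $\sigma=\frac1{2\eps'}\ln(N/k')$
\State $V_v=z_v-|\{j\in J:j\le z_v\}|$ for every grid $v$
\State \Return $\{v:V_v+\Lap(1/\eps')>t+\sigma\}$
\end{algorithmic}
\end{algorithm}

\textbf{Budget Allocation.} The budget is allocated to layers. Layer 1 pays for the rank, the layers in $J$ pay for the search, and the other layers pay for the final comparison. Only $\eps_0$ is charged to all layers above the first. Given the counts, the algorithm takes $O(NT)$ arithmetic operations, since a band sum can be computed in one pass over the grids.

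\subsection{Private Threshold by Averaging for General Wavelets (\privavg)}

A general filter mixes the layers of several cells, so we find the threshold differently. An average of $R$ consecutive sorted values has sensitivity only $\kappa h/R$, and can be released accurately with a small part of the budget. Algorithm~\ref{alg:avg} takes a slack parameter $0<\eta<1$ and budgets $\eps_1,\eps_2$, and it uses
\[
\rho=\frac{qs}{\eps_1}\ln\frac3\omega,\qquad R=\lceil\eta\rho\rceil,\qquad \lambda=\frac{(1-\eta)^2\eps_2}{h}.
\]

\textbf{Budget Allocation.} If the filter is nonnegative, we set $M^\circ_u=\max\{M_u,1\}$ and $\eps_1=\eps_2=\eps$. Otherwise we set $M^\circ=M$ and take any positive $\eps_1,\eps_2$ with $\eps_1+\eps_2=\eps$.

\begin{algorithm}[h]
\caption{\privavg}\label{alg:avg}
\begin{algorithmic}[1]
\Input Count matrix $M$, transform $A$, density threshold $p$, budgets $\eps_1,\eps_2$, parameters $\omega,\eta$
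\State \textbf{if} $R>N$ \textbf{then return} $\emptyset$
\State $(\tilde k,k')=\textsc{NoisyRank}(\eps_1)$; \ $V=AM^\circ$
\State $I=$ the first interval of $R$ integers in $\{1,\dots,N\}$ that contains $k'$
\State $t=\frac1R\sum_{i\in I}V_{(i)}+\Lap\big(\frac{\kappa h}{R\eta\eps_2}\big)$; \ $\sigma=\frac1{2\lambda}\ln(N/k')$
\State $M'_u=M^\circ_u+\Lap\big(\frac1{(1-\eta)\eps_2}\big)$ for every cell $u$
\State \Return $\{v:(AM')_v>t+\sigma\}$
\end{algorithmic}
\end{algorithm}

\section{Privacy and Utility Analysis}

\subsection{Privacy Analysis}

In each proof we fix a sequence of noisy answers, add one record, and bound the loss of Lemma~\ref{lem:account}.

\begin{theorem}
\privtop is $\eps$-differentially private.
\end{theorem}
\begin{proof}
If the record enters an empty grid, then $m$ changes by one and $z$ is unchanged. Otherwise $m$ is unchanged and one entry of $z$ changes by one. The loss is $\eps$ in both cases.
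\end{proof}

\begin{theorem}
\privls is $\eps$-differentially private.
\end{theorem}
\begin{proof}
The answers determine $k'$, the probed bands and $J$. Let the record raise $x_v$ from $j-1$ to $j$. If $j=1$, then $z$ is unchanged. Only Line 1 is affected, and the loss is $\eps$.

If $j\ge2$, then $m$ is unchanged and Line 2 contributes at most $\eps_0$. The only layer size that changes is $\varphi_j$, which grows by one. If $j\in J$, then exactly one probed band sum changes, by one, and $V$ is unchanged. If $j\notin J$, then no probed sum changes and $V$ changes by one in the single entry $v$. Either way the loss is at most $\eps_0+\eps'=\eps$.
\end{proof}

\begin{theorem}
\privavg is $\eps$-differentially private.
\end{theorem}
\begin{proof}
A change in $m$ contributes at most $\eps_1$. A unit change in $M^\circ$ changes $V$ by a column of $A$, whose $\ell_1$ norm is at most $\kappa h$. The average in Line 4 then moves by at most $\kappa h/R$. So Lines 4 and 5 contribute at most $\eta\eps_2+(1-\eta)\eps_2=\eps_2$. This settles the case $\eps_1+\eps_2=\eps$.

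For a nonnegative filter, $m$ depends only on which cells are occupied. A record entering an occupied cell leaves $m$ unchanged, and a record entering an empty cell leaves $M^\circ$ unchanged. The loss is at most $\max\{\eps_1,\eps_2\}=\eps$.
\end{proof}

\subsection{Utility Analysis}

All rank errors in this section are positive integers. If $r\ge m$, every set is $(r,\gamma)$-accurate, so we assume $r<m$ throughout. In the proofs for the Haar transform we rescale to $h=1$. Then $W=x$, and $z_{(i)}=L_i$ for $1\le i\le m$.

\subsubsection{Utility Analysis for \privtop}

\begin{theorem}\label{thm:top}
With the Haar transform, the output of \privtop is $(r,\gamma)$-accurate with probability at least $1-\omega$, where
\[
r=\Big\lceil\frac q\eps\ln\frac2\omega\Big\rceil,\qquad \gamma=\frac{2h}\eps\ln\frac{2N}\omega+h .
\]
For weak accuracy, the term $+h$ can be dropped.
\end{theorem}
\begin{proof}
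Let $b=\frac1\eps\ln\frac{2N}\omega$. By \eqref{eq:lap} and \eqref{eq:rank}, with probability at least $1-\omega$ we have $|k'-k|\le r$ and $\|y-z\|_\infty\le b$. Then $L_{k+r}-b\le y_{(k')}\le L_{k-r}+b$. A grid with $z_v>L_{k-r}+2b$ has $y_v>y_{(k')}$ and is output. A grid with $z_v<L_{k+r}-2b$ has $y_v<y_{(k')}$ and is not output. Finally, $x_v\le z_v\le x_v+1$, and $z_v=x_v$ for nonempty grids.
\end{proof}

\subsubsection{Utility Analysis for \privls}

We first analyze the final comparison, which \privls and \privavg share.

\begin{lemma}\label{lem:compare}
Let $r<m$. Fix an integer $k'\ge1$, a number $t$ and a vector $V$ such that
\[
|k'-k|\le r,\qquad L_{k+r}-b_1\le t\le L_{k-r}+b_1,\qquad \|V-W\|_\infty\le b_2 .
\]
Let the random variables $\xi_v$ satisfy $\Pr[\pm\xi_v\ge y]\le Ke^{-\lambda y}$ for both signs and all real $y$. Let $\sigma=\frac1{2\lambda}\ln(N/k')$, or $\sigma=0$ in the weak case. Then $\{v:V_v+\xi_v>t+\sigma\}$ is (weakly) $(r,\gamma)$-accurate with probability at least $1-\omega/3$, where
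\[
\gamma=\frac1\lambda\ln\frac{9K\sqrt{mN^*}}\omega+b_1+b_2 .
\]
\end{lemma}
\begin{proof}
Put $g=\gamma-b_1-b_2$. A grid that must be included has $V_v>t+g$, so it is omitted only if $-\xi_v\ge g-\sigma$. There are at most $\max\{k-r,0\}\le k'$ such grids. A grid that must be excluded has $V_v<t-g$, so it is included only if $\xi_v\ge g+\sigma$. Since $k'\le k+r\le2m$, the failure probability is at most
\[
Ke^{-\lambda g}\big(k'e^{\lambda\sigma}+Ne^{-\lambda\sigma}\big)=2K\sqrt{k'N}\,e^{-\lambda g}\le3K\sqrt{mN}\,e^{-\lambda g}=\omega/3 .
\]
In the weak case at most $m$ grids are constrained, and the bound is $Kme^{-\lambda g}=\omega/9$.
\end{proof}

\begin{theorem}[Main theorem]\label{thm:ls}
With the Haar transform and $\eps\le1$, the output of \privls is (weakly) $(r,\gamma)$-accurate with probability at least $1-\omega$, where
\[
r=\Big\lceil\frac q\eps\ln\frac6\omega\Big\rceil,\qquad
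\gamma=h\Big(\frac1\eps\ln\frac{5\sqrt{mN^*}}\omega+(T+1)\ell+1\Big).
\]
For fixed $p$, we have $(T+1)\ell+1=O(\ln^2(\Lambda/\eps))$.
\end{theorem}
\begin{proof}
Put $\rho=\frac q\eps\ln\frac6\omega$, so that $r=\lceil\rho\rceil$.

\textbf{Analysis of the noise.} Write $\tilde k=q(m+X_0)$. Let $X_1,\dots,X_T$ be the noises of the successive probes, and let $Y=\max_{i\ge1}|X_i|$. Since $\eps'\ge\eps/2$, \eqref{eq:lap} gives $\E e^{\eps Y/4}\le\sum_{i\ge1}\E e^{\eps|X_i|/4}\le2T$. Since $4/(q\ell)\le1/\log_2(2T)\le1$, Jensen's inequality gives
\[
\E e^{\eps Y/(q\ell)}\le(2T)^{4/(q\ell)}\le2 .
\]
Conditioning on $Y$ and applying \eqref{eq:lap} to $X_0$, we obtain
\[
\Pr\big[q|X_0|+Y/\ell>\rho\big]\le e^{-\eps\rho/q}\,\E e^{\eps Y/(q\ell)}\le\omega/3 .
\]
Also $\Pr[|t_0-z_{(k')}|>\Delta]\le\omega/3$. Fix any outcome of Lines 1--10 for which
\begin{equation}\label{eq:good}
q|X_0|+Y/\ell\le\rho\qquad\text{and}\qquad|t_0-z_{(k')}|\le\Delta .
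\end{equation}
By \eqref{eq:rank}, $|k'-k|\le r$. At the end of the search, $hi=lo+1$.

\textbf{Upper bound on $t$.} We show that $t\le L_{k-r}+\ell$, and may assume $k-r\ge1$. If $lo=0$, then $t=a\le t_0-\Delta\le z_{(k')}\le L_{k-r}$. Otherwise $B_{lo}$ passed the test in Line 7. By \eqref{eq:good}, the mean of $\varphi_j$ over this band is at least $qm-\rho>k-r-1$. The lowest layer of the band is $t-\ell+1$, so the integer $\varphi_{t-\ell+1}$ is at least $k-r$. Hence $L_{k-r}=z_{(k-r)}\ge t-\ell+1$.

\textbf{Lower bound on $t$.} We show that $t\ge L_{k+r}-\ell$, and may assume $k+r\le m$. If $hi=2^T$, then
\[
t\ge a+2^T-1\ge t_0+\Delta\ge z_{(k')}\ge L_{k+r}.
\]
Otherwise $B_{hi}$ failed the test, so the mean of $\varphi_j$ over this band is less than $qm+\rho\le k+r$. Its highest layer is $t+\ell$, so $\varphi_{t+\ell}<k+r$. Hence $L_{k+r}=z_{(k+r)}<t+\ell$.

\textbf{Analysis of the output.} Since $|J|=T\ell$, we have $x_v-T\ell\le V_v\le x_v+1$. The noise in Line 11 is independent of the outcome we fixed. Lemma~\ref{lem:compare} therefore applies with $b_1=\ell$, $b_2=T\ell$, $K=\frac12$ and $\lambda=\eps'$. Its logarithmic term is at most
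\[
\Big(\frac1\eps+\frac1\Lambda\Big)\ln\frac{5\sqrt{mN^*}}\omega\le\frac1\eps\ln\frac{5\sqrt{mN^*}}\omega+1 .
\]
The three failure probabilities add up to at most $\omega$. For the last claim, $\Delta\le2\Lambda^2/\eps^2$ gives $T=O(\ln(\Lambda/\eps))$, and $\ell=O(T)$.
\end{proof}

\subsubsection{Utility Analysis for \privavg}

\begin{theorem}\label{thm:avg}
With any filter and $\eps\le1$, the output of \privavg is (weakly) $(r,\gamma)$-accurate with probability at least $1-\omega$, where
\[
r\le(1+\eta)\frac{qs}{\eps_1}\ln\frac3\omega+1,\qquad
\gamma=\frac{h}{(1-\eta)^2\eps_2}\ln\frac{9\sqrt{mN^*}}{\eta^{\nu}\omega}+\frac{\kappa h}{\eta^2q\eps_2}+2\nu h .
\]
\end{theorem}
\begin{proof}
Take $r=\lceil\rho\rceil+R-1\le(1+\eta)\rho+1$. Since $R\le r<m\le N$, the algorithm does not stop in Line 1. By \eqref{eq:lap} and \eqref{eq:rank}, except with probability $2\omega/3$, we have $|k'-k|\le\lceil\rho\rceil$ and the noise in Line 4 has magnitude at most
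\[
\frac{\kappa h\ln(3/\omega)}{R\eta\eps_2}\le\frac{\kappa h\eps_1}{\eta^2qs\eps_2}\le\frac{\kappa h}{\eta^2q\eps_2}.
\]
Fix such an outcome. Every $i\in I$ has $|i-k|\le r$, so $L_{k+r}\le W_{(i)}\le L_{k-r}$. Moreover $\|V-W\|_\infty\le\nu h$. The first hypotheses of Lemma~\ref{lem:compare} thus hold with $b_1=\nu h+\kappa h/(\eta^2q\eps_2)$ and $b_2=\nu h$.

The noise $\xi_v=(AM')_v-V_v$ is a combination of at most $\nu$ independent Laplace variables, with coefficients of magnitude at most $h$. By \eqref{eq:lap},
\[
\E e^{\pm\lambda\xi_v}\le\big(1-(1-\eta)^2\big)^{-\nu}\le\eta^{-\nu}.
\]
By Markov's inequality, Lemma~\ref{lem:compare} applies with $K=\eta^{-\nu}$.
\end{proof}

\section{Lower Bounds}

We first bound the errors of every private algorithm, and then the rank error of \privthr.

\subsection{Lower Bounds for All Private Algorithms}

\begin{theorem}\label{thm:lower}
There is a constant $c>0$, depending only on $p$ and $\kappa$, with the following property. Let $m\le N$, $0<\omega\le\frac12$ and $0\le\gamma<\infty$, and let $r\ge0$ be an integer with $r+1\le cm$. Suppose that an $\eps$-differentially private algorithm is (weakly) $(r,\gamma)$-accurate with probability at least $1-\omega$ on every dataset with $|L|\le m$. Then
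\[
r\ge\frac{qs_+}\eps\ln\frac1{2\omega}-2s_+
\qquad\text{and}\qquad
\gamma\ge h_+\Big(\frac1\eps\ln\frac{c\sqrt{mN^*}}\omega-\frac32\Big).
\]
\end{theorem}

Some restriction on $r$ is necessary, since the problem is trivial for $r\ge m$. In the proof, $m$ denotes the bound in the theorem, and $k=\lceil q|L|\rceil$ is computed from the dataset at hand.

\begin{proof}
Fix a column of $A$. Its $N$ translates are also columns, and the support of each meets the supports of at most $\kappa^2$ of them. Choosing greedily, we obtain at least $N/\kappa^2$ cells whose columns are translates with disjoint supports. Call these cells \emph{sites}, and call the number of records at a site its \emph{mass}. All our datasets are supported on at most $n_0=\lfloor m/\kappa^2\rfloor$ sites, so they have $|L|\le m$. By taking $c$ small, we may assume that $n_0/(r+1)$ exceeds any given constant depending on $p$ and $\kappa$.

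\textbf{The rank error.} Use a column with $s_+$ positive entries, and let $a=\lfloor n_0/2\rfloor$. Choose masses $\mu_1>\dots>\mu_a>\mu_{a+1}=1$ so that every positive value produced by $\mu_i$ exceeds every value produced by $\mu_{i+1}$ by more than $\gamma$. Let $D_j$ have masses $\mu_1,\dots,\mu_a$ at sites $1,\dots,a$ and mass one at the next $j$ sites. Site $i\le a$ occupies the ranks $(i-1)s_++1,\dots,is_+$, and the target rank of $D_j$ is $k_j=\lceil qs_+(a+j)\rceil$. Put
\[
i=\Big\lceil\frac{k_0+r}{s_+}\Big\rceil\le qa+r+2,\qquad
j=\Big\lceil\frac{r+s_+}{qs_+}\Big\rceil\le\frac{r+1}q+1 .
\]
For small $c$ we have $i<a$ and $a+2j\le n_0$.

Let $v$ be a grid that receives a positive value from site $i+1$. In $D_0$, the value $L_{k_0+r}$ comes from site $i$, so $v$ must be excluded. In $D_{2j}$,
\[
k_{2j}-r\ge k_0+r+2s_+\ge(i+1)s_++1 ,
\]
so $v$ must be included. The dataset $D_j$ is $j$ steps from each of these two. By group privacy,
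\[
1=\Pr_{D_j}[v\in S]+\Pr_{D_j}[v\notin S]\le2\omega e^{\eps j}.
\]
Thus $j\ge\frac1\eps\ln\frac1{2\omega}$. Together with $r>qs_+(j-1)-s_+$, this proves the first bound.

\textbf{Holding the threshold fixed.} For the second bound, use a column that contains $h_+$, and let $s'$ be its number of positive entries. For each site, fix a grid at which its column equals $h_+$ and call it the \emph{peak} of the site. Let $b=0$ for accuracy and $b=1$ for weak accuracy. Put $\Gamma=\lfloor\gamma/h_+\rfloor+1$ and $\tau=(b+\Gamma)h_+$, and let
\[
P=\Big\lfloor\frac{pn_0}2\Big\rfloor,\qquad
G=\Big\lfloor\frac{qP}p\Big(1-\frac1{2s'}\Big)\Big\rfloor,\qquad
F=\Big\lfloor\frac{qP}{8\kappa}\Big\rfloor .
\]
Then $G+P\le P/p\le n_0/2$ and $F\le n_0/2$. For small $c$,
\begin{equation}\label{eq:room}
F\ge6\qquad\text{and}\qquad\kappa(F+1)+r+1\le qP/2 .
\end{equation}
Give $P$ sites the mass $b+\Gamma$, so that their peaks have value $\tau$. Give $G$ other sites a mass so large that all their positive values exceed $\tau$. At least $N/(2\kappa^2)\ge F$ sites remain. Declare all of them \emph{free} if $b=0$. If $b=1$, declare exactly $F$ of them free and leave the rest empty. Let $n$ be the number of free sites. Then $n\ge F$, and there is $c'=c'(p,\kappa)>0$ with $F\ge c'm$ and $n\ge c'N^*$.

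We claim that $L_{k-r}=L_{k+r}=\tau$ whenever at most $F$ free sites are occupied, whatever their masses. The choice of $G$ gives
\[
qs'(G+P)=s'G+H,\qquad\text{where } H=s'(qP-pG)\in[qP/2,\;qP/2+\kappa].
\]
Hence $s'G+H\le k\le s'G+H+\kappa F+1$. By \eqref{eq:room}, it follows that $k-r>s'G+\kappa F$ and $k+r\le s'G+P$. At most $s'G+\kappa F$ values exceed $\tau$, and at least $s'G+P$ values are $\tau$ or more. This proves the claim.

\textbf{The value error.} Now let $a=\lfloor F/2\rfloor$. For a set $U$ of $a$ or $a+1$ free sites, let $D_U$ have mass $b+2\Gamma$ on $U$ and mass $b$ on the other free sites. For $|U|=a$, a free site $u\notin U$ and $0\le j\le2\Gamma$, let $D_{U,u,j}$ be $D_U$ with $j$ more records at $u$. The claim applies to all these datasets.

Let $O$ be the set of free sites whose peaks are output. Since $\Gamma h_+>\gamma$, the peak of a site of mass $b+2\Gamma$ must be included, and the peak of a site of mass $b$ must be excluded. (In the weak case the latter peak is positive.) A successful run thus has $O=U$ on $D_U$, and it has $O\in\{U,U\cup\{u\}\}$ on $D_{U,u,j}$. By group privacy,
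\[
1-\omega\le e^{\eps j}\Pr_{D_U}\big[O=U\cup\{u\}\big]+e^{\eps(2\Gamma-j)}\Pr_{D_{U\cup\{u\}}}\big[O=U\big].
\]
We average this over all pairs $(U,u)$. For fixed $U$, the first events are $n-a$ disjoint failure events on one dataset. For fixed $U\cup\{u\}$, the second events are $a+1$ disjoint failure events on one dataset. Therefore, for every integer $0\le j\le2\Gamma$,
\begin{equation}\label{eq:path}
\frac12\le1-\omega\le\frac{\omega e^{\eps j}}{n-a}+\frac{\omega e^{\eps(2\Gamma-j)}}{a+1}.
\end{equation}

Put $\alpha=\frac1\eps\ln\frac{n-a}{4\omega}$ and $\beta=\frac1\eps\ln\frac{a+1}{4\omega}$. Both are positive, because $n\ge F\ge6$. Suppose that $2\Gamma+1<\alpha+\beta$, and take $j=\min\{2\Gamma,\lceil\alpha\rceil-1\}$. Then $j<\alpha$ and $2\Gamma-j<\beta$. Both terms on the right of \eqref{eq:path} are then less than $\frac14$, a contradiction. Since $n-a\ge n/2$ and $a+1\ge F/2$, we conclude that
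\[
\frac\gamma{h_+}\ge\Gamma-1\ge\frac{\alpha+\beta}2-\frac32\ge\frac1\eps\ln\frac{\sqrt{nF}}{8\omega}-\frac32 .
\]
Taking $c\le c'/8$ completes the proof.
\end{proof}

\textbf{Comparison with the upper bounds.} Fix $p$ and let $\eps\le1$. For the Haar transform, Theorems~\ref{thm:ls} and~\ref{thm:lower} differ by at most $\frac q\eps\ln12+3$ in rank, and by $h\cdot O(1/\eps+\ln^2\Lambda)$ in value. This holds for both notions of accuracy. When $\eps\le1/\ln^2\Lambda$, the gaps are just $O(1/\eps)$ ranks and $O(1/\eps)$ records.

For a fixed filter with $h=h_+$ and $s=s_+$, Theorems~\ref{thm:avg} and~\ref{thm:lower} show that the optimal leading terms are
\[
\frac{qs}\eps\ln\frac1\omega\qquad\text{and}\qquad\frac h\eps\ln\frac{\sqrt{mN^*}}\omega .
\]
If the filter is nonnegative, \privavg approaches both constants at once as $\eta\to0$. If it has negative entries, \privavg approaches either constant by giving it nearly all of the budget, and approaches twice both constants with an even split.

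\subsection{Lower Bound for \privthr}

We recall \privthr with the Haar transform. It adds independent Laplace noise to all cells and lists the positive transformed values as $L'$. It removes the $|Z|'/2$ smallest of them to obtain $L''$, where $|Z|'$ is an independently perturbed copy of $|Z|=N-m$. It then outputs the top $q|L''|$ grids. We allow this number to be off by two, to cover rounding and the treatment of the threshold value itself.

\begin{proposition}
Let $k-r\ge2$ and $k+r<m$. Suppose that, for some budget allocation and some finite $\gamma$, \privthr is weakly $(r,\gamma)$-accurate with probability at least $\frac12$ on every dataset with $|L|=m$. Then $r\ge\frac q4\sqrt{|Z|}-3$.
\end{proposition}
\begin{proof}
Assume $|Z|\ge1$. Give the nonempty grids the counts $\mu,2\mu,\dots,m\mu$, and let $\mu\to\infty$. With probability tending to one, their noisy values are positive, correctly ordered, and larger than all other noisy values. Then $|L'|=m+Q$, where $Q\sim\mathrm{Bin}(|Z|,\frac12)$ counts the empty grids that become positive and is independent of $|Z|'$.

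For large $\mu$, weak accuracy forces the number of output grids into $[k-r-1,k+r]$. So $L''$ is nonempty, and $q|L''|$ lies in a fixed interval of length $2r+5$. Given $|Z|'$, this leaves at most $(2r+6)/q$ possible values of $Q$. Each has probability at most $1/\sqrt{|Z|}$. Hence $\frac12\le(2r+6)/(q\sqrt{|Z|})$.
\end{proof}

\section{Conclusion}

We have determined how accurately the significant grids of WaveCluster can be identified under $\eps$-differential privacy. For the Haar transform, one algorithm attains the optimal rank error and the optimal value error together, up to additive terms, and its rank error does not depend on the dataset or on the number of grids. Two questions remain open. We do not know whether the doubly logarithmic term in the value error can be removed. We also do not know whether both leading constants can be attained at once for filters with negative entries. Our results are theoretical. On small grids the additive term of \privls is significant and \privtop has the better guarantee, so an experimental comparison would be useful.

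\end{document}
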